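\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xd}{\mathcal{X}_d}
\newcommand{\Xt}{\mathcal{X}_{\mathrm{true}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Gv}{\Gamma_{\mathrm{vol}}}
\newcommand{\Gd}{\Gamma_{\mathrm{diam}}}

\title{The Price of Anchor Selection in Set-Membership Multilateration: Volume and Diameter Laws for Finite Pools}
\author{Claude}
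\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much guaranteed accuracy can be lost when only $k$ out of $N$ anchors in $\R^n$ are activated. The subset is chosen before any measurement is taken, and the squared ranges have bounded errors with known interval widths. The \emph{price} of selection is the largest possible ratio between the worst-case uncertainty of the best $k$-subset and that of the whole pool. If uncertainty is measured by the $n$th root of the volume, then for all $n<k\le N$ the price is $\sqrt{\ell(N)/\ell(k)}$ up to absolute constants, where $\ell(k)=\min\{n+1,\log(ek/(n+1))\}$. A randomized polynomial-time exchange rule attains this order. If uncertainty is measured by the diameter, $N$ is at most a fixed power of $n$, and $n$ is large, then the price is of order $\sqrt{\log N}$ for every budget $2n+4\le k<N$. Thus, as $n$ and $N/n$ grow, keeping only a fixed fraction of the pool is asymptotically free for the first criterion, while giving up a single anchor can already cost the full price for the second. Both laws hold for the convex localization set and for the true nonconvex feasible set.
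\end{abstract}

\section{Introduction}
In set-membership multilateration, each range measurement confines the target to a spherical shell, and the estimate is a set guaranteed to contain the target. Calafiore \cite{Cal1} encloses the intersection $\Xt$ of the shells in a polyhedron $\Xd$ and in a smaller convex set $\X$. In \cite{Cal2} he asks which anchors of a pool should be activated when only some can be used. He proposes a D-score for the volume of the localization set and an E-score for its diameter, and finds both close to an exhaustive search in planar experiments. This leaves open how much is necessarily lost by selecting, and how that loss falls as the budget grows.

Selection under bounded errors has been studied in experiment design \cite{PW} and in sensor networks \cite{IB,IM}. Its geometric counterpart is the quantitative Helly theorem \cite{BKP,Nas,Bra}. In dimension $d$, a subfamily of $O(d)$ constraints preserves the $d$th root of the volume within a factor $O(\sqrt d)$; see \cite{Bra} for slabs and \cite{Fri,Rec} for general convex sets. Approximation of widths by few points is treated in \cite{GL,Bar}. These bounds allow pools of unlimited size, and so they grow with the dimension. For a pool of $N$ slabs, the estimates of \cite{CP,Glu,BP} give the factor $O(\sqrt{\log(eN/d)})$ with $d$ slabs, but show no benefit from a larger budget. The deletion bounds of \cite{RSW} address the opposite regime of fine approximation with very many facets.

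This paper determines the dependence on the budget for finite pools. It is entirely different for the two criteria of \cite{Cal2}. With $d=n+1$ and
\begin{equation}
\ell(k)\doteq\min\{d,\log(ek/d)\},
\label{eq:ell}
\end{equation}
the contributions are as follows.

1) For the $n$th root of the worst-case volume, the price of selection is of order $\sqrt{\ell(N)/\ell(k)}$ for all $d\le k\le N$, and a randomized polynomial-time rule attains this order (Theorem~\ref{th:vol}). If $k/n\to\infty$, $\log N=o(n)$, and $\ell(N)/\ell(k)$ tends to an integer $j$, then the price for $\X$ tends exactly to $\sqrt j$. The main tool is a dimension-free bound on the volume that survives many shallow cuts of a convex body.

2) For the worst-case diameter, the price is of order $\sqrt{\log N}$ throughout the range $2n+4\le k<N\le n^A$, for any fixed $A$ and large $n$ (Theorem~\ref{th:diam}). The upper bound is a direct combination of \cite{NRT} and \cite{BSS}. The new part is a pool for which even the best $N-1$ anchors lose this factor.

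Throughout, logarithms are natural, $[N]=\{1,\dots,N\}$, and $c,C$ denote positive absolute constants whose values may change.

\section{Set-membership anchor selection problem}
A \emph{pool} consists of anchors $a_1,\dots,a_N$ that affinely span $\R^n$, with repetitions allowed, and of widths $w_i>0$ known in advance. A reading $y_i\in\R$ of anchor $i$ states that
\[
\big|\norm{x-a_i}_2^2-y_i\big|\le w_i/2 .
\]
For a nonempty $I\subseteq[N]$, let $\Xt(I,y)$ be the set of points $x$ that satisfy these conditions for all $i\in I$. Replacing $\norm{x}_2^2$ by a new variable $t$ gives the polyhedron
\[
\mathcal P(I,y)\doteq\big\{(x,t)\in\R^d:\ \big|t-2a_i\tran x+\norm{a_i}_2^2-y_i\big|\le w_i/2,\ i\in I\big\}.
\]
Write $\pr(x,t)=x$ and $\Omega=\{(x,t):t\ge\norm{x}_2^2\}$. The three sets of \cite{Cal1,Cal2} are then
\begin{equation}
\Xt=\pr(\mathcal P\cap\partial\Omega),\qquad
\X=\pr(\mathcal P\cap\Omega),\qquad
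\Xd=\pr\mathcal P .
\label{eq:sets}
\end{equation}
In \cite{Cal1}, $\X$ is defined as the intersection of $\Xd$ with the upper-range balls. This agrees with \eqref{eq:sets}, because the largest feasible $t$ above a point $x\in\Xd$ is at least $\norm{x}_2^2$ exactly when $x$ lies in all these balls.

The subset is chosen before $y$ is known, so we assess it by
\[
V(I)\doteq\sup_y\,\big(\vol\X(I,y)\big)^{1/n},\qquad
\Delta(I)\doteq\sup_y\,\diam\X(I,y).
\]
The two prices of selection are
\[
\Gv(n,k,N)\doteq\sup_{\text{pools}}\ \min_{\abs I=k}\frac{V(I)}{V([N])},\qquad
\Gd(n,k,N)\doteq\sup_{\text{pools}}\ \min_{\abs I=k}\frac{\Delta(I)}{\Delta([N])}.
\]
Both criteria are determined by an intersection of centered slabs. Define
\[
v_i\doteq\frac{2}{w_i}(-2a_i,1),\qquad
P_I\doteq\{z\in\R^d:\abs{v_i\tran z}\le1,\ i\in I\},\qquad
r(I)\doteq(\vol P_I)^{1/d}.
\]
Let $\osc_I(x)\doteq\max_{i\in I}a_i\tran x-\min_{i\in I}a_i\tran x$. Its minimum $W(I)$ over unit vectors is the minimal width of the convex hull of the selected anchors.

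\begin{proposition}
\label{pr:exact}
We have $V(I)^n=\vol\pr P_I$, and this value is unchanged if $\X$ is replaced by $\Xd$. We have $\Delta(I)=2\sup\{\norm x_2:x\in\pr P_I\}$, and this value is unchanged if $\X$ is replaced by $\Xd$ or $\Xt$. Moreover,
\begin{equation}
\frac{V(I)}{V([N])}\le d^{1/n}\Big(\frac{r(I)}{r([N])}\Big)^{d/n}.
\label{eq:transfer}
\end{equation}
If all widths equal $w$, then $V(I)^n=(d/w)\vol P_I$ and $\Delta(I)=w/W(I)$.
\end{proposition}

\begin{proof}
Since $\mathcal P-\mathcal P\subseteq2P_I$, we have $\Xd-\Xd\subseteq2\pr P_I$. This gives the upper bound on the diameter and, by the Brunn--Minkowski inequality, the upper bound on the volume.

Conversely, every translate of $P_I$ equals $\mathcal P(I,y)$ for some $y$. A large upward translation moves any bounded part of $P_I$ into $\Omega$, which proves the formula for $V$. Next, let $(x,t)\in P_I$ with $x\ne0$, and choose $x_0$ with $2x_0\tran x=t$. The translate of $P_I$ by $(x_0,\norm{x_0}_2^2+\norm x_2^2)$ contains the two points of $\partial\Omega$ above $x_0\pm x$. For these readings, $\diam\Xt\ge2\norm x_2$.

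The length of the vertical chord of $P_I$ is concave on $\pr P_I$, and has maximum $w_I\doteq\min_{i\in I}w_i$ at the origin. Comparison with a cone and a cylinder gives
\[
(w_I/d)\vol\pr P_I\le\vol P_I\le w_I\vol\pr P_I .
\]
Since $w_I\ge w_{[N]}$, \eqref{eq:transfer} follows. For equal widths, $\pr P_I=\{x:\osc_I(x)\le w/2\}$ and the chord length is $w-2\osc_I(x)$. The comparison with a cone is then an equality, and the last two formulas follow.
\end{proof}

When $P_I$ is bounded, its translate can be lowered inside $\Omega$ until it touches $\partial\Omega$. The value $V(I)$ is therefore attained at readings produced by an actual target.

\section{Volume estimates for deleted and added constraints}
We first bound the cost of removing one constraint. For $K>d$, let
\[
\eta(K)\doteq\frac{d}{K\log(K/d)} .
\]

\begin{proposition}
\label{pr:delete}
Let $P_J$ be bounded and $\abs J=K>d$. Then some $i\in J$ satisfies $\vol P_{J\setminus\{i\}}\le(1+\eta(K))\vol P_J$. Consequently, for $d<k\le K$, some $k$-subset $I\subseteq J$ satisfies
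\begin{equation}
r(I)\le\frac{\log(K/d)}{\log(k/d)}\,r(J).
\label{eq:delete}
\end{equation}
\end{proposition}

\begin{proof}
A repeated slab can be removed at no cost, so assume that the slabs are distinct. For $s\ge0$, put
\[
f_i(s)\doteq\frac{2\vol_{d-1}\big(P_{J\setminus\{i\}}\cap\{v_i\tran z=s\}\big)}{\norm{v_i}_2\,\vol P_J}.
\]
By Brunn--Minkowski and symmetry, $f_i$ is log-concave and nonincreasing. Also $\int_0^1f_i=1$, so $f_i(0)\ge1$. The two cones from the origin over the faces $v_i\tran z=\pm1$ occupy the fraction $f_i(1)/d$ of $P_J$. Hence $\sum_if_i(1)=d$, and some $i$ has $f_i(1)\le d/K$. For this $i$, log-concavity gives $f_i(s)\le(d/K)^s$ when $s\ge1$. The relative increase in volume is therefore $\int_1^\infty f_i\le\eta(K)$.

Repeating the deletion increases $\log\vol$ by at most
\[
\sum_{l=k+1}^K\eta(l)\le\int_k^K\eta(s)\,ds=d\log\frac{\log(K/d)}{\log(k/d)} . \qedhere
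\]
\end{proof}

To replace the ratio in \eqref{eq:delete} by its square root, we estimate the volume left after many constraints are added at once. We write $h$ for differential entropy.

\begin{proposition}
\label{pr:entropy}
Let $Q$ be a closed convex set in a Euclidean space, and let $\phi_1,\dots,\phi_K$ be finite nonnegative convex functions on that space. Assume that the sets $Q_s\doteq\{z\in Q:\phi_i(z)\le s_i\text{ for all }i\}$, $s\in\R^K$, are bounded. Let $Z\in Q$ be a random vector with finite entropy and finite means $\mu_i\doteq\E\phi_i(Z)$. Then
\[
\log\vol Q_{\one+\mu}\ \ge\ h(Z)-\sum_{i=1}^K\mu_i .
\]
\end{proposition}

\begin{proof}
Let $f$ be the density of $Z$, and put $F(s)=\vol Q_s$. Set $S_i=\phi_i(Z)+E_i$, where the $E_i$ are exponential variables of mean one, independent of each other and of $Z$. The pair $(Z,S)$ has density $f(z)\exp(\sum_i\phi_i(z)-\sum_is_i)$ on the set $\{z\in Q_s\}$. In particular $F(S)>0$ almost surely. Integrating first in $z$ gives
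\[
\E\,\frac{\exp(-\sum_i\phi_i(Z))}{f(Z)F(S)}\le\int_{s\ge0}e^{-\sum_is_i}\,ds=1 .
\]
By Jensen's inequality, $h(Z)-\sum_i\mu_i\le\E\log F(S)$. The function $F$ is log-concave by Brunn--Minkowski, so $\E\log F(S)\le\log F(\E S)=\log F(\one+\mu)$.
\end{proof}

\begin{proposition}
\label{pr:cuts}
Let $Q\subset\R^d$ be a convex body and $u\ge2$. Let $H_1,\dots,H_K$ be closed halfspaces with $\vol(Q\setminus H_i)\le e^{-u-2}\vol Q$. Then, for every integer $j\ge1$,
\begin{equation}
\vol(Q\cap H_1\cap\dots\cap H_K)\ \ge\ j^{-d/2}e^{-K\epsilon_j}\vol Q,
\label{eq:cuts}
\end{equation}
where $\epsilon_j\le(ue^{1-u})^j$ and $\epsilon_1=e^{-u}$.
\end{proposition}

\begin{proof}
Let $\bar E$ be the average of $j$ independent exponential variables of mean one, and put $\epsilon_j\doteq\E(\bar E-u)_+\le1$. Clearly $\epsilon_1=e^{-u}$. With $\theta=j(1-1/u)\ge1/2$, we have $s_+\le e^{\theta s}$ for all real $s$. Hence $\epsilon_j\le\E e^{\theta(\bar E-u)}=(ue^{1-u})^j$.

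Let $Z$ be the average of $j$ independent uniform points $Z_1,\dots,Z_j$ of $Q$. The entropy power inequality \cite{CT} states that $e^{2h/d}$ is superadditive under sums of independent vectors. Therefore
\[
h(Z)\ge\log\vol Q-\tfrac d2\log j .
\]

Fix one of the halfspaces, $H=\{v\tran z\le b\}$. On the interior of the range of $v\tran Z_1$, the function $G(s)=-\log\Prob(v\tran Z_1>s)$ is convex and increases continuously from $0$ to $\infty$. The variable $G(v\tran Z_1)$ is exponential with mean one. Choose $s_0$ with $G(s_0)=u+2$. The hypothesis gives $s_0\le b$. Let $\gamma>0$ be a subgradient of $G$ at $s_0$, and define
\[
\phi(z)\doteq\big(2+\gamma(v\tran z-s_0)\big)_+ .
\]
Averaging the tangent inequality for $G$ gives
\[
\phi(Z)\le\Big(\frac1j\sum_{l=1}^jG(v\tran Z_l)-u\Big)_+ .
\]
Thus $\E\phi(Z)\le\epsilon_j\le1$, while $\{\phi\le2\}\subseteq H$. Apply Proposition~\ref{pr:entropy} with one such function for each halfspace.
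\end{proof}

For $j=1$, \eqref{eq:cuts} is an analogue for convex bodies of \v{S}id\'ak's Gaussian product bound \cite{Sid}. Averaging $j$ points costs a factor $\sqrt j$ per dimension, and in return raises the admissible number of cuts per dimension roughly to its $j$th power.

\section{Anchor selection for volume}
Let $k>d$. Call a $k$-subset $I$ \emph{stable} if $P_I$ is bounded and
\[
\vol P_I\le(1+\eta(k))\vol P_{I'}
\]
for every $I'$ obtained by exchanging one anchor of $I$ with one outside $I$. A $k$-subset minimizing $\vol P_I$ is stable. This is the stopping rule of a Fedorov exchange method \cite{Fed}, with volume in place of a determinant.

\begin{proposition}
\label{pr:stable}
Let $T\doteq k/d\ge500$, and let $I$ be a stable $k$-subset. For every nonempty $J\subseteq[N]$ and every integer $j\ge1$,
\begin{equation}
r(I)\le\sqrt j\,\exp\Big(\frac{2\abs J}{d}\Big(\frac{22}{T}\Big)^j\Big)\,r(J).
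\label{eq:stable}
\end{equation}
For rational data, a stable subset can be found with high probability in randomized polynomial time.
\end{proposition}

\begin{proof}
Write $\eta=\eta(k)=1/(T\log T)$, and let $i\notin I$. Proposition~\ref{pr:delete} applied to $I\cup\{i\}$, together with stability, gives
\[
\vol P_I\le(1+\eta)^2\vol P_{I\cup\{i\}} .
\]
So slab $i$ removes at most the fraction $2\eta$ of $P_I$. By symmetry, each of its two halfspaces removes at most the fraction $\eta$. Apply Proposition~\ref{pr:cuts} to $P_I$ and the $2\abs J$ halfspaces of $J$, with $u=\log T+\log\log T-2$. Since $\log\log T-2\le e^{-3}\log T$, we have $ue^{1-u}\le(e^3+1)/T\le22/T$. As $r(I\cup J)\le r(J)$, this proves \eqref{eq:stable}.

For the algorithm, start from any affinely spanning $k$-subset, and consider only exchanges that preserve this property. Estimate volumes within relative error $\eta/10$, which takes randomized polynomial time \cite{DFK}. Accept an exchange if it divides the estimate by more than $1+\eta/2$. When all estimates are accurate, each accepted exchange divides the true volume by at least $1+\eta/4$, and the final subset is stable. Both $1/\eta$ and the absolute values of the log-volumes are polynomially bounded in the input length. Hence so is the number of exchanges.
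\end{proof}

\begin{theorem}[Volume law]
\label{th:vol}
Let $n\ge1$ and $d=n+1\le k\le N$.

(a) With $\ell$ as in \eqref{eq:ell},
\[
c\sqrt{\frac{\ell(N)}{\ell(k)}}\ \le\ \Gv(n,k,N)\ \le\ C\sqrt{\frac{\ell(N)}{\ell(k)}} .
\]
The same bounds hold if $V$ is defined using $\Xd$ or $\Xt$. One subset attains the upper bound for all three sets. For rational data, it can be found with high probability in randomized polynomial time.

(b) If $k>d$, then $\Gv\le d^{1/n}\big(\log(N/d)/\log(k/d)\big)^{d/n}$. In particular, $\Gv\to1$ if $n\to\infty$, $N/n\to\infty$, and $k/N$ is bounded away from zero.

(c) Suppose that $k/n\to\infty$, $\log N=o(n)$, and $\log(N/n)/\log(k/n)\to\lambda<\infty$. Then
\[
\sqrt\lambda-o(1)\ \le\ \Gv\ \le\ \min_{j=1,2,\dots}\max\{\sqrt j,\lambda/\sqrt j\}+o(1).
\]
The minimum is at most $2^{1/4}\sqrt\lambda$, and it equals $\sqrt\lambda$ when $\lambda$ is an integer.
\end{theorem}

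\begin{proof}
Write $\Lambda=\sqrt{\ell(N)/\ell(k)}$, $T=k/d$, and $P=P_{[N]}$.

\emph{Upper bound in (a).} We first find a $k$-subset with
\begin{equation}
r(I)\le C\Lambda\,r([N]).
\label{eq:lifted}
\end{equation}
The polar body $P^\circ=\operatorname{conv}\{\pm v_i\}$ has a $\frac12$-net of at most $5^d$ points in its own norm. Each net point is a convex combination of at most $d+1$ of the vectors $\pm v_i$. The indices used form a set $J$ with $P_J\subseteq2P$ and
\begin{equation}
\abs J\le\min\{N,(d+1)5^d\}\le d\,e^{3\ell(N)} .
\label{eq:net}
\end{equation}

Suppose that $T\ge500$, and take a stable $I$. Use \eqref{eq:stable} with $j=\lceil6\ell(N)/\log T\rceil$. Then $(22/T)^j\le T^{-j/2}\le e^{-3\ell(N)}$. Also $j\le13\Lambda^2$, because $\ell(k)\le2\log T$. This proves \eqref{eq:lifted}.

If $T<500$, let $I_0$ be a stable subset of size $500d$, or the whole pool if $N\le500d$. Then $I_0$ satisfies \eqref{eq:lifted}. Put $\Sigma=\sum_{i\in I_0}v_iv_i\tran$. Vaaler's theorem \cite{Vaa} states that every central $d$-dimensional section of a cube $[-1,1]^K$ has volume at least $2^d$. It gives $\vol P_{I_0}\ge2^d(\det\Sigma)^{-1/2}$.

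Deleting $v_i$ multiplies $\det\Sigma$ by $1-v_i\tran\Sigma^{-1}v_i$. Among $l>d$ vectors these factors average to $1-d/l$. Greedy deletion therefore leaves a basis $B$ whose squared determinant is at least $\det\Sigma/\binom{\abs{I_0}}{d}$. Hence $r(B)\le\sqrt{500e}\,r(I_0)$, and any $k$-subset containing $B$ satisfies \eqref{eq:lifted}. The algorithmic claim follows from Proposition~\ref{pr:stable}.

Since $\Lambda\le\sqrt d$ and $d^{1/n}\le2$, we have $\Lambda^{d/n}\le\sqrt2\,\Lambda$. Thus \eqref{eq:transfer} proves the upper bound for $\X$ and $\Xd$.

For $\Xt$, note that any nonempty $\mathcal P(I,y)$ lies in a translate of $2P_I$. In that translate, take a maximal set of points whose pairwise differences lie outside $P$. The copies of $P/2$ centered at these points are disjoint and lie in a translate of $\frac52P_I$. Therefore $\mathcal P(I,y)$ is covered by at most $5^d\vol P_I/\vol P$ translates of $P$. Each such translate is $\mathcal P([N],y')$ for some $y'$. Intersecting with $\partial\Omega$ and projecting gives
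\[
\vol\Xt(I,y)\le(C\Lambda)^d\sup_{y'}\vol\Xt([N],y') ,
\]
and we take $n$th roots.

\emph{Part (b) and upper bound in (c).} Part (b) follows from \eqref{eq:transfer} and \eqref{eq:delete}. For (c), fix $j$ and put $K=\min\{N,\lfloor d(T/\log T)^j\rfloor\}$. By \eqref{eq:delete}, some $K$-subset $J$ has
\[
r(J)\le\big(\max\{1,\lambda/j\}+o(1)\big)r([N]).
\]
For this $J$, the exponential factor in \eqref{eq:stable} tends to one. Since $n\to\infty$, the bound follows from \eqref{eq:transfer}. The last assertion of (c) follows by taking $j$ within a factor $\sqrt2$ of $\lambda$, or $j=\lambda$.

\emph{Lower bound in (a).} We use equal widths $w$ and anchors in the unit ball. Put $K_I=\{x:\abs{a_i\tran x}\le1,\ i\in I\}$, so that $\pr P_I\supseteq\frac w4K_I$. For $\abs I=k$ and $u=\sqrt{2\log(k/n)}$, we claim that
\begin{equation}
(\vol K_I)^{1/n}\ge\frac{\sqrt{2\pi e}}{u+2}\,e^{-\min\{2,1/u\}} .
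\label{eq:few}
\end{equation}
This is a form of the estimate in \cite{CP,Glu,BP}. It is trivial if $K_I$ is unbounded. Otherwise, apply Proposition~\ref{pr:entropy} to a standard Gaussian vector in $\R^n$, with $\phi_i(x)=(\abs{a_i\tran x}-u)_+$. The claim follows because $\mu_i\le1$ and
\[
\mu_i\le\int_u^\infty e^{-s^2/2}\,ds\le\frac nk\min\{2,1/u\}.
\]
As $K_I$ also contains the unit ball, we obtain $V(I)\ge cw/\sqrt{\ell(k)}$ for every $k$-subset.

If $N<5n$, then $\Lambda\le C$ and there is nothing to prove. Otherwise let $b=\min\{n,\lfloor\log_5(N/n)\rfloor\}$, so that $b\ge c\,\ell(N)$. Split the coordinates into blocks of sizes between $b/2$ and $b$. In each block, place anchors on a $\frac12$-net of the unit sphere with at most $5^b$ points. Put the remaining anchors at the origin. Then $\osc_{[N]}(x)$ is at least the norm of each block of $x$. Hence $\pr P$ lies in a product of balls of radius $w/2$, and $V([N])\le Cw/\sqrt b$. This proves the lower bound for $\X$ and $\Xd$.

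The bound on $V([N])$ also applies to $\Xt\subseteq\X$. For the readings $y_i=\norm{a_i}_2^2$,
\[
\Xt(I,y)\supseteq\tfrac w8\big(K_I\cap\{\norm x_2\le4/\sqrt w\}\big).
\]
There are finitely many subsets $I$, so a sufficiently small $w$ gives the lower bound for $\Xt$ as well.

\emph{Lower bound in (c).} Fix $\epsilon>0$. Take $M=\lfloor N/2\rfloor$ independent standard Gaussian vectors $g_i\in\R^n$, and let $K'=\{x:\abs{g_i\tran x}\le1\text{ for all }i\}$. Let $p(s)\le\min\{1,1/s\}$ be the probability that one such constraint holds at a point of norm $s$. For $s_0=(1+\epsilon)/\sqrt{2\log(N/n)}$, the Gaussian tail is
\[
1-p(s_0)=(N/n)^{-(1+\epsilon)^{-2}+o(1)} .
\]
Hence $p(s_0)^{M-2n}\le s_0^n$ eventually. With $\kappa_n$ the volume of the unit ball,
\[
\E\vol K'\le\kappa_ns_0^n+p(s_0)^{M-2n}\int_{\R^n}p(\norm x_2)^{2n}\,dx\le3\kappa_ns_0^n .
\]
Since $\log N=o(n)$, all $\norm{g_i}_2$ are at most $(1+\epsilon)\sqrt n$ with probability tending to one. Choose an outcome for which this holds and $\vol K'\le6\kappa_ns_0^n$. Use the anchors $\pm g_i/((1+\epsilon)\sqrt n)$, together with the origin if $N$ is odd. By symmetry $\pr P=\frac w4K_{[N]}$, so
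\[
V([N])\le(1+o(1))\,\frac w4\,\frac{(1+\epsilon)^2\sqrt{2\pi e}}{\sqrt{2\log(N/n)}} .
\]
Compare this with \eqref{eq:few} and let $\epsilon\to0$.
\end{proof}

\begin{remark}[Comparison with the oracle and the scatter scores]\rm
Assume equal widths and $k\ge500d$. Using $\epsilon_1=e^2\eta$ in the proof of Proposition~\ref{pr:stable} shows that every stable subset satisfies
\[
V(I)\le e^{30/\log(k/d)}\min_{\abs J=k}V(J).
\]
The D- and E-scores of \cite{Cal2}, which are the determinant and the least eigenvalue of the centered scatter matrix, have no such guarantee. Let $k$ be a multiple of $2n$. Form a pool of $2k$ anchors from $k/(2n)$ copies of each signed coordinate vector, and from the $k$-anchor block construction above scaled by $\frac12$. The first half has scatter matrix $k/n$ times the identity. Every other $k$-subset has a scatter matrix of smaller trace, so both scores select the first half. It has $V=w/2$, whereas the second half has $V\le Cw/\sqrt{\ell(k)}$.
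\end{remark}

\section{Anchor selection for diameter}
For the diameter we need a pool with many more indispensable anchors than dimensions. We build it from a large family of vectors indexed by the matrices over a finite field. The consistency argument below is in the spirit of low-degree tests \cite{RS}. The use of random signs to detect spread vectors follows \cite{MS,GRSW}.

\subsection{A family of vectors and tests}
Let $q$ be prime, $m\ge2$, $U=\F_q^m$, and $U^*=U\setminus\{0\}$. The symbols $\alpha,\beta$ range over $U^*$, and averages over them are uniform. For $b\in\R^U$, define $T_\beta b\in\R^{\F_q}$ by
\[
(T_\beta b)(t)\doteq\sum_{p\in U:\ p\cdot\beta=t}b(p).
\]
Two distinct elements of $U$ have the same product with $\beta$ with probability $\kappa=(q^{m-1}-1)/(q^m-1)\le1/q$. Hence
\begin{equation}
\E_\beta\norm{T_\beta b}_2^2=(1-\kappa)\norm b_2^2+\kappa(\one\tran b)^2 .
\label{eq:hash}
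\end{equation}

Consider arrays $x=((x_\alpha)_\alpha,(x'_\beta)_\beta)$ of \emph{blocks} in $\R^U$, with the Euclidean norm
\[
\norm x^2\doteq\E_\alpha\norm{x_\alpha}_2^2+\E_\beta\norm{x'_\beta}_2^2 .
\]
Let $\mathcal E$ be the subspace in which every block has sum zero and $T_\beta x_\alpha=T_\alpha x'_\beta$ for all $\alpha,\beta$. Its dimension is at most $2q^{2m}$. For a matrix $M\in\F_q^{m\times m}$, define an array $x^M\in\mathcal E$ and a linear functional $h_M$ by
\[
x^M_\alpha=e_{M\tran\alpha}-q^{-m}\one,\qquad
(x^M)'_\beta=e_{M\beta}-q^{-m}\one,\qquad
h_M(x)=\E_\alpha\,x_\alpha(M\tran\alpha).
\]
A \emph{random test} $g$ chooses one block uniformly and returns the sum of its entries with independent uniform signs. These definitions give
\begin{equation}
\norm{x^M}\ge1,\qquad\abs{g(x^M)}\le2,\qquad\abs{h_{M'}(x^M)}\le1/q\quad(M'\ne M).
\label{eq:words}
\end{equation}
Also $\abs{h_M(x^M)}\le1$, and $\sum_Mh_M=0$ on $\mathcal E$.

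\begin{proposition}
\label{pr:test}
Let $m\le\sqrt q$, and let $L$ be an integer with $1\le L\le q^{1/(2m)}$. Suppose that $x\in\mathcal E$ satisfies $\norm x>9/\sqrt L$ and $\abs{h_M(x)}\le1/L$ for all $M$. Then
\[
\Prob\big(g(x)\ge1\big)\ge\tfrac14q^{-m}(3/32)^L .
\]
\end{proposition}

\begin{proof}
Suppose not. Then the random signed sum of each block reaches $1$ with probability less than $\frac12(3/32)^L$.

\emph{Step 1: every block is nearly sparse.} Write a block as $\hat b+\tilde b$, where $\hat b$ consists of its $L$ largest entries in absolute value. Then
\begin{equation}
\norm{\hat b}_1<1,\qquad\norm{\tilde b}_\infty\le1/L,\qquad\norm{\tilde b}_2^2<5/L .
\label{eq:split}
\end{equation}
If the first bound failed, the signed sum would reach $1$ with probability at least $2^{-L-1}$. The second bound follows from the first. If the third failed, we could greedily form $L$ disjoint sets of entries of $\tilde b$, each with squared norm in $[4/L^2,5/L^2]$. A signed sum $S$ satisfies $\E S^4\le3(\E S^2)^2$. By the Paley--Zygmund inequality and symmetry, each set would contribute at least $1/L$ with probability at least $3/32$. The remaining entries contribute a nonnegative amount with probability at least $1/2$. By independence, this contradicts our assumption.

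Let $\hat x$ and $\tilde x$ be the resulting arrays. Since blocks have sum zero, $\abs{\one\tran\tilde b}\le1$. Thus \eqref{eq:hash} gives $\E_\beta\norm{T_\beta\tilde b}_2^2\le6/L$. The equations defining $\mathcal E$ then imply
\[
\E_{\alpha,\beta}\norm{T_\beta\hat x_\alpha-T_\alpha\hat x'_\beta}_2^2\le24/L .
\]
Expanding the square and using \eqref{eq:hash} again, we get
\begin{equation}
\tfrac12\norm{\hat x}^2\le24/L+2B,\qquad
B\doteq\E_{\alpha,\beta}\langle T_\beta\hat x_\alpha,T_\alpha\hat x'_\beta\rangle .
\label{eq:B}
\end{equation}

\emph{Step 2: $B\le5/L$.} For $p'\in U$, put
\[
R(\beta,p')\doteq\E_\alpha\sum_{p:\ p\cdot\beta=\alpha\cdot p'}\hat x_\alpha(p),
\]
and let $\psi(\beta)$ maximize $\abs{R(\beta,\cdot)}$. Since $\norm{\hat x'_\beta}_1\le1$, we have $B\le\E_\beta\abs{R(\beta,\psi(\beta))}$. Let $\nu$ be the measure that gives the pair $(\alpha,p)$ mass $\abs{\hat x_\alpha(p)}/\abs{U^*}$. By \eqref{eq:split}, its first marginal is dominated by the uniform probability on $U^*$.

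Set $\delta=q^{-1/2}$. As long as some matrix $M$ satisfies $\psi(\beta)=M\beta$ for at least $\delta\abs{U^*}$ unassigned elements $\beta$, assign these elements to $M$. At most $1/\delta$ matrices are used. If $\beta$ is assigned to $M$, then
\[
\abs{R(\beta,\psi(\beta))}\le\abs{h_M(\hat x)}+\nu\{(\alpha,p):p\ne M\tran\alpha,\ (p-M\tran\alpha)\cdot\beta=0\}.
\]
The first term is at most $2/L$, by the hypothesis and \eqref{eq:split}. For fixed $M$, the second has mean at most $1/q$ over all $\beta$. The assigned elements therefore contribute at most $2/L+1/(\delta q)\le3/L$ to the bound on $B$.

For unassigned $\beta$, let $\tau(\beta)=\nu\{(\alpha,p):p\cdot\beta=\alpha\cdot\psi(\beta)\}$, which bounds $\abs{R(\beta,\psi(\beta))}$. Put $\tau(\beta)=0$ for assigned $\beta$. Expand $\E_\beta\tau(\beta)^m$ as an integral over $m$ pairs $(\alpha_l,p_l)$ with respect to the product measure $\nu^m$. The tuples with linearly dependent $\alpha_l$ have mass at most $m/q\le\delta$. Every other tuple determines a matrix $M$ with $M\tran\alpha_l=p_l$, and its $m$ equations force $\psi(\beta)=M\beta$. Fewer than $\delta\abs{U^*}$ unassigned elements satisfy this. Hence $\E_\beta\tau^m\le2\delta$, and Jensen's inequality gives $\E_\beta\tau\le(2\delta)^{1/m}\le2/L$. This proves $B\le5/L$.

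Finally, \eqref{eq:split} and \eqref{eq:B} give $\norm x^2=\norm{\hat x}^2+\norm{\tilde x}^2\le68/L+10/L<81/L$, a contradiction.
\end{proof}

\subsection{The order of the price does not depend on the budget}

\begin{theorem}[Diameter law]
\label{th:diam}
(a) If $2n+4\le k\le N$, then $\Gd(n,k,N)\le\sqrt{68\log(2N)}$.

(b) There is an absolute constant $c>0$ with the following property. For every integer $A\ge2$, all $n$ sufficiently large in terms of $A$, and all $2n\le k<N\le n^A$, there is a pool with equal widths in which every $k$-subset $I$ satisfies
\[
\Delta(I)\ge c\sqrt{\log N}\,\Delta([N]).
\]
Both statements hold for each of $\Xt$, $\X$, and $\Xd$.
\end{theorem}

\begin{proof}
The last assertion follows from Proposition~\ref{pr:exact}.

(a) Let $\rho=\max\{\norm x_2:(x,t)\in P_{[N]}\}$. The semidefinite relaxation of a positive semidefinite quadratic maximization over $N$ centered slabs exceeds the true maximum by a factor of at most $2\log(2N)$ \cite{NRT}. Since the $v_i$ span $\R^d$, semidefinite duality gives $\lambda_i\ge0$ such that
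\[
\norm x_2^2\le\sum_i\lambda_i(v_i\tran z)^2\quad\text{for all }z=(x,t),\qquad
\sum_i\lambda_i\le2\log(2N)\rho^2 .
\]
By \cite{BSS}, for any vectors $u_i\in\R^{n+2}$ there are weights $s_i\ge0$, at most $2n+4$ of them nonzero, such that
\[
\sum_iu_iu_i\tran\preceq\sum_is_iu_iu_i\tran\preceq34\sum_iu_iu_i\tran .
\]
Take $u_i=\sqrt{\lambda_i}(v_i,1)$, and let $I$ be a $k$-subset containing the support of $s$. The last diagonal entry gives $\sum_is_i\lambda_i\le34\sum_i\lambda_i$. Hence, for $z=(x,t)\in P_I$,
\[
\norm x_2^2\le\sum_is_i\lambda_i(v_i\tran z)^2\le68\log(2N)\rho^2 .
\]

(b) \emph{Parameters.} Put $m=4A$ and $L=\lfloor(\log N)/20\rfloor$. Choose a prime $q$ between $\frac12(k/4)^{1/m^2}$ and $(k/4)^{1/m^2}$. It grows at least as a fixed positive power of $n$, so Proposition~\ref{pr:test} applies for large $n$. Let $f=q^{2m}$ and
\[
n_0=\dim\mathcal E+f\le3q^{2m}\le3\sqrt n\le n .
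\]
We work in the $n$-dimensional space $\mathcal E\times\R^f\times\R^{n-n_0}$, with points $(x,u,v)$. We specify the anchors as linear functionals, and fix the inner product at the end.

\emph{The pool.} There are three kinds of anchors.
\begin{itemize}
\item The $n-n_0$ coordinate functionals of $v$.
\item Another $k+1-(n-n_0)\ge k/2$ anchors, divided as evenly as possible into groups $G_M$, one for each of the $q^{m^2}$ matrices $M$. The group sizes lie between $2$ and a constant depending on $A$. Anchor $i\in G_M$ is
\[
\varphi_i(x,u,v)=Lh_M(x)+g_i(x)+(\zeta_i-\bar\zeta_M)\tran u .
\]
Here the $\zeta_i\in\R^f$ are independent standard Gaussian vectors, and $\bar\zeta_M$ is their mean over $G_M$. The members of each group are paired. Each pair receives $g_i=g$ and $g_{i'}=-g$, for a fresh independent random test $g$. An unpaired member receives $g_i=0$.
\item The remaining $N-k-1$ anchors, which are pairs $\pm g(x)$ of fresh independent random tests, with one zero functional if needed.
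\end{itemize}
There are exactly $k+1$ anchors of the first two kinds, so every $k$-subset omits one of them.

\emph{The whole pool.} There are at least $k/6$ pairs of the second kind. Hence either the second or the third kind contains at least $N/12$ pairs. The differences within the pairs of that kind are independent and identically distributed functionals of $(x,u)$. They have the form $2g(x)+(\zeta-\zeta')\tran u$ or $2g(x)$, respectively. If $x$ satisfies the hypotheses of Proposition~\ref{pr:test}, then for every $u$ such a difference is at least $2$ with probability at least
\[
\epsilon\doteq\tfrac18q^{-m}(3/32)^L .
\]

We use a weak form of the $\epsilon$-net theorem \cite{HW}. With probability at least $3/4$, a sample of $Cn_0\epsilon^{-2}$ independent points from any distribution on $\R^{n_0}$ meets every halfspace of probability at least $\epsilon$. Here, since $q^{4m}\le k^{4/m}\le\sqrt N$,
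\[
n_0\epsilon^{-2}\le Cq^{4m}(32/3)^{2L}\le CN^{3/4} .
\]
So, for large $n$ and with probability at least $3/4$, every such $(x,u)$ makes some pair differ by at least $2$. Almost surely, the vectors $\zeta_i-\zeta_{i'}$ from pairs of the second kind also span $\R^f$.

Assume these two properties, and let $\osc_{[N]}(x,u,v)\le1$. The mean of the anchor values over $G_M$ is $Lh_M(x)$. These means differ by at most one and sum to zero, so $\abs{h_M(x)}\le1/L$ for all $M$. No pair differs by as much as $2$, and therefore
\begin{equation}
\norm x\le9/\sqrt L .
\label{eq:full}
\end{equation}
The pair differences now bound $u$. The values $\varphi_i$ are then bounded, and the first kind of anchors bounds $v$. Thus the set $\{\osc_{[N]}\le1\}$ is bounded.

\emph{Omitting one anchor.} If $I$ omits an anchor of the first kind, then $W(I)=0$ and $\Delta(I)=\infty$. Suppose instead that $I$ omits $i\in G_M$, and let $s=\abs{G_M}$. Let $\zeta_i^\perp$ be the component of $\zeta_i$ orthogonal to the other Gaussian vectors of its group. Put
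\[
u^i\doteq sL\,h_M(x^M)\,\zeta_i^\perp/\norm{\zeta_i^\perp}_2^2 .
\]
For $l\in G_M\setminus\{i\}$, we have $(\zeta_l-\bar\zeta_M)\tran u^i=-Lh_M(x^M)$, which cancels the first term of $\varphi_l$ at $x^M$.

The variable $\norm{\zeta_i^\perp}_2^2$ is chi-squared with $f-s+1$ degrees of freedom. Except with probability $e^{-cf}$, it is at least $f/2$, and then $\norm{u^i}_2^2\le2s^2L^2/f$. For $l\in G_{M'}$ with $M'\ne M$, the variable $(\zeta_l-\bar\zeta_{M'})\tran u^i$ is, given $u^i$, a centered Gaussian with variance at most $\norm{u^i}_2^2$. Now $f$ is at least a positive power of $n$, while $s$ is bounded and $L=O(\log n)$. A union bound over the at most $N^2$ pairs $(i,l)$ shows that all these variables lie in $[-1,1]$ with probability tending to one.

Fix an outcome with this property and the two properties assumed above. By \eqref{eq:words} and $L\le q$, every anchor other than $i$ takes a value in $[-4,4]$ at the point $(x^M,u^i,0)$.

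\emph{The inner product.} Give the space the squared norm $\norm x^2+\theta^2(\norm u_2^2+\norm v_2^2)$, and take as anchor positions the vectors that represent the functionals. By \eqref{eq:full} and boundedness, for small $\theta>0$ the set $\{\osc_{[N]}\le1\}$ lies in the ball of radius $10/\sqrt L$. Hence $W([N])\ge\sqrt L/10$. Each point $(x^M,u^i,0)$ has norm at least one, so every $k$-subset has $W(I)\le8$. Proposition~\ref{pr:exact} gives $\Delta(I)/\Delta([N])\ge\sqrt L/80$.
\end{proof}

\section{Design perspective and scope}
The two theorems give different advice on the budget. For volume, the relevant quantity is the number of anchors per dimension. Reducing that number from $N/d$ to about its square root changes $V$ by at most an absolute factor, whatever the geometry and the widths. For diameter, a budget beyond $2n+4$ can help on a particular pool. In the range of Theorem~\ref{th:diam}, however, it cannot improve the order of the guarantee that holds for all pools.

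The contrast already appears within one pool. In the construction with $k=N-1$, the failure of any single anchor multiplies the worst-case diameter by at least $c\sqrt{\log N}$. If also $N/n\to\infty$, then Theorem~\ref{th:vol}(b) shows that one percent of the same pool preserves $V$ up to a factor $1+o(1)$.

These are statements about growth with the dimension and the pool size, and the constants have not been optimized. By the reduction \eqref{eq:net}, the diameter price is $O(\sqrt n)$ for all $N$ when $k\ge2n+4$. Some upper restriction on $N$ in Theorem~\ref{th:diam}(b) is therefore necessary, and in dimensions two and three both prices are bounded for such budgets. The model also requires the squared-range widths to be known before the readings. It does not cover widths that depend on the unknown target.

\section{Conclusions}
We found the order of the worst-case price of offline anchor selection for volume at every budget $k>n$. We also found it for diameter at every budget $2n+4\le k<N$, for pools of polynomial size in high dimension. The first price decreases with the budget as $\sqrt{\ell(N)/\ell(k)}$, while the second remains of order $\sqrt{\log N}$ until the last anchor is included. Two questions remain open: whether the limit in Theorem~\ref{th:vol}(c) is $\sqrt\lambda$ for noninteger $\lambda$, and how the diameter price behaves for pools between polynomial and exponential size.

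\end{document}
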